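# Forecast-Free Replenishment Policies for Industrial Vending Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Industrial vending machines (IVMs) report every transaction in real time, yet the known optimal replenishment policy also needs the demand rate of every item. We show that the transactions alone nearly suffice when one transaction is cheap relative to one visit. Demand is compound Poisson, with unknown rates, batch sizes and dependence across items, and lost sales are recorded. A visit costs $A$ and fills the machines, and losing an entire transaction costs at most $rA$.

With zero lead time, a policy that uses only the transactions since the last visit has long-run average cost at most $(1+r)^2$ times that of the optimal policy that knows the demand distribution. This holds for any number of items and any capacities. For unit demands, the policy replenishes once the items that have lost a sale, valued at their stockout cost times their full capacity, are worth $A$.

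With any constant lead time, at most one outstanding order and a known $r\le 1/2$, a variant that remembers two delivery periods achieves the factor $1+2\sqrt{2r}+O(r)$. The orders $r$ and $\sqrt r$ are best possible in the worst case for rules that use the current cycle and an independent record of a bounded number of cycles.

**Key words:** vendor managed inventory; joint replenishment; industrial vending machines; optimal stopping; distribution-free control

## 1. Introduction

An industrial distributor that installs vending machines at a customer's plant must decide when to send a driver to refill them. Each visit has a fixed cost, and each request that finds an empty slot has a stockout cost. A site carries hundreds of items, and the machines report what happens to each of them as it happens.

Sindermann, Gel and Erkip (2025), hereafter SGE, formulated this problem for independent unit Poisson demands with known rates. They proved that it is optimal to order when an index of the inventory state exceeds the optimal average cost $\alpha^*$. Their exact methods for finding $\alpha^*$ take time exponential in the number of items. They therefore proposed two estimates of it, which perform very well in their experiments.

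Three obstacles separate this theory from a guarantee that a supplier can use.

1. No bound is proved on the error of the estimates of $\alpha^*$.
2. The index requires the rate of every item, including items that are rarely requested.
3. Demand in the case study of SGE arrives in batches. The observed costs exceed the predicted ones, and SGE name compound Poisson demand as a direction for future work.

Addressing the third obstacle appears to worsen the second, since a joint distribution of batches over hundreds of items is much harder to estimate than a list of rates.

We ask how well the supplier can do with no demand estimates at all. Our starting point is Theorem 4 of SGE. With capacities $Q_j$, unit stockout costs $b_j$ and fixed cost $A$, their best fixed cycle length $T^*$ solves
$$
\sum_j b_jQ_j\,P(\text{item } j \text{ has lost a sale by time } T^*)=A. \tag{1}
$$
The rates enter (1) only through the probabilities of events that an IVM observes. Replacing each probability by the indicator of its event gives a rule with no rates in it:

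> Replenish when the sum of $b_jQ_j$, over the items that have lost a sale since the last visit, reaches $A$.

We extend this rule to batches and lead times, and bound its cost against the optimal state-dependent policy.

### 1.1. Technical Contributions

Throughout, demand is compound Poisson and lost sales are recorded. The number $\bar b$ bounds the cost of losing one whole transaction, and $r=\bar b/A$. For unit demands, $\bar b=\max_j b_j$. The guarantees are informative when $r$ is small.

**1.1.1. Score Policy.** We define a score of the transactions since the last refill and order when it reaches $A$. With zero lead time, the expected cost over every horizon $H$, starting from full machines, is at most $(1+r)^2\alpha^*H$ (Theorem 2). There is no learning period. If the demand distribution changes at unknown times, the guarantee persists with an additive term of $3(1+r)^2A$ per regime (Corollary 1).

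The proof rests on an exact result. For a related cost criterion, the score policy is optimal among monotone rules for all demand distributions simultaneously (Theorem 1).

**1.1.2. Positive Lead Times.** We use the transactions of recent delivery periods as a stand-in for those of the next one. With one outstanding order and a known $r\le1/2$, the policy is within a factor $1+2\sqrt{2r}+O(r)$ of optimal for every lead time (Theorem 3).

**1.1.3. Lower Bounds.** Consider any rule that sees the current cycle and an independent record of a bounded number of cycles. In the worst case it loses order $r$ without a lead time and order $\sqrt r$ with one, even for unit Poisson demands (Theorem 4).

### 1.2. Organization

Section 2 reviews related work and Section 3 states the model. Section 4 analyzes the score policy, Section 5 treats lead times, and Section 6 gives the lower bounds. Section 7 concludes. Proofs not given in the text are in the Electronic Companion.

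## 2. Literature Review

*Literature on joint replenishment.* Balintfy (1964) introduced can-order policies, and Ignall (1969) showed that they need not be optimal. Ata, van Eekelen and Zhong (2025) develop a computational method for high-dimensional instances. Guarantees for single-item systems with fixed costs include the factor 3 of Levi and Shi (2013) and the factor 1.6 of Hu (2026) for lost sales. These models have holding costs, which ours does not, and their policies use the demand distribution. The closest work is SGE, from which we take the model, the monotone structure of the optimal policy, and equation (1).

*Literature on inventory control with unknown demand.* Yuan, Luo and Shi (2021) learn single-item policies with fixed costs. Qin, Simchi-Levi and Zhu (2026) study sample complexity in multistage control. Amiri, Sinclair and Udenio (2026) treat a single item with changing demand. In this literature, accuracy comes from accumulating data, whereas our zero-lead-time bound holds in the first cycle. Adversarial models also need no distribution, but their ratios typically stay away from one. An example is the tight deterministic factor 2 of Dooly, Goldman and Scott (2001) for a related batching problem.

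*Literature on adaptive stopping.* With known rates, the problem is a monotone stopping problem (Chow and Robbins 1961) with a rate-of-return objective (Ferguson, Chapters 5 and 6). Replacing the unknown rate in such a rule by an estimate from the current observations is an old idea; see Starr (1974), Rasmussen and Starr (1979), and Dalal and Mallows (1988). Our estimate is a leave-one-out statistic in the tradition of Good (1953), and our comparison of marginal with average cost resembles that of Silver and Meal (1973). Stopping a ratio in reverse time appears in Storey, Taylor and Siegmund (2004).

To our knowledge, the score policy, its simultaneous optimality and the resulting cost guarantees are new.

## 3. Problem Description

A site stocks $J$ items. Item $j$ has $Q_j\ge1$ slots, and each unit of unmet demand is lost at cost $b_j>0$. A replenishment costs $A>0$. It arrives $\tau\ge0$ time units after it is triggered and then fills every slot. There are no holding costs.

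**Assumption 1.** *Every request is observed, whether or not it is met, and at most one replenishment is outstanding at any time.*

So far this is the model of SGE. We allow more general demand. A *transaction* is a nonzero integer vector $x$ that requests $x_j$ units of item $j$.

**Assumption 2.** *Transactions satisfy $0\le x_j\le Q_j$ and $\sum_jb_jx_j\le\bar b$. Those of type $x$ arrive as a Poisson process of unknown rate $\lambda_x\ge0$, independently across types.*

Transactions that contain several items make the item demands dependent. The restriction $x_j\le Q_j$ is harmless: any excess is lost under every policy and adds the same amount to all costs. *Unit demand*, the case studied by SGE, means that every transaction is a unit vector.

A *log* $W$ is a finite multiset of transactions, and $D_j(W)$ is its total demand for item $j$. Sums over a log count multiplicity. Full machines that face $W$ incur the stockout cost
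$$
L(W)=\sum_j b_j\,\big(D_j(W)-Q_j\big)^+ .
$$
Let $N_t$ be the log of $(0,t]$, and write $\nabla_xf(W)=f(W+x)-f(W)$. Stockout cost accrues at the expected rate $g(W)=\sum_x\lambda_x\nabla_xL(W)$. Hence every stopping time $T$ with finite mean satisfies
$$
\mathbb E L(N_T)=\mathbb E\int_0^T g(N_t)\,dt. \tag{2}
$$
Never replenishing has long-run cost rate $g_\infty=\sum_x\lambda_x\sum_jb_jx_j$.

Stopping times may use extra randomness that is independent of future demand. Each refill restarts the system, so the optimal long-run average cost for a supplier who knows all rates is
$$
\alpha^*=\inf_{S\ge0}\frac{A+\mathbb EL(N_{S+\tau})}{\tau+\mathbb ES}.
$$
For a fixed cost $a>0$ and a minimum cycle length $u\ge0$, we also define
$$
\alpha_u(a)=\inf_{T\ge u}\frac{a+\mathbb EL(N_T)}{\mathbb ET}.
$$
Both infima are over stopping times for which the denominator is positive and finite. Since $S+\tau$ is a stopping time,
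$$
\alpha_\tau(A+\bar b)\le(1+r)\,\alpha_\tau(A)\le(1+r)\,\alpha^* . \tag{3}
$$
When $\tau=0$ we have $\alpha^*=\alpha_0(A)$.

**Proposition 1.** *Let $\tau=0$ and let each visit cost $a$. From any initial inventory, every nonanticipating policy has expected cost at least $\alpha_0(a)H-a$ over an interval of length $H$.*

*Proof.* Starting full with the same visit times cannot increase the cost. The visits divide the interval into cycles. Charge $a$ to each cycle, including the last, which overcharges by at most $a$. Conditional on the past, each cycle has expected charged cost at least $\alpha_0(a)$ times its expected length. Sum over the cycles. ∎

## 4. Score Policies: Analysis and Implementation

We first define the score. We then identify a criterion that it optimizes exactly, and compare that criterion with long-run average cost.

### 4.1. The Score

**Definition 1.** The *score* of a log $W$ is
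$$
Z(W)=\sum_{x\in W}\big[L(W)-L(W-x)\big]-L(W).
$$
For $z>0$, the *score policy* $\mu_z$ triggers when the log since the last refill has score at least $z$. We write $Z_t=Z(N_t)$ and $T_z=\inf\{t:Z_t\ge z\}$.

If $O_j=(D_j(W)-Q_j)^+$ is the shortage of item $j$, then
$$
Z(W)=\sum_jb_j\Big(\sum_{x\in W}\min\{x_j,O_j\}-O_j\Big).
$$
For unit demand this is $\sum_jb_jQ_j\mathbf 1\{D_j(W)>Q_j\}$. Thus $\mu_A$ is the rule stated in the Introduction, and (1) reads $\mathbb EZ_{T^*}=A$.

The definition has a simple interpretation. At time $t$, the quantity $(Z+L)/t$ is a leave-one-out estimate of the current stockout cost rate. The average cost of the cycle, if it ended now, would be $(A+L)/t$. When the two are compared, both $t$ and $L$ cancel.

**Lemma 1.** *(i) $0\le\nabla_xL\le\bar b$, and $\nabla_xL(W)$ is nondecreasing in $W$. Hence $g$ is nondecreasing.*

*(ii) $Z$ is nondecreasing and $Z(\emptyset)=0$.*

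*(iii) If $W=W_1+\dots+W_k$, then $L(W)\le\sum_iL(W_i)+(k-1)Z(W)$.*

By (iii), while the score is below $A$, no additional visits could have paid for themselves, even in hindsight.

### 4.2. An Exactly Solvable Stopping-Rule Problem

Let $\mathcal C$ be a set of logs that contains $\emptyset$ and is closed under deleting transactions. Let $T_{\mathcal C}=\inf\{t:N_t\notin\mathcal C\}$. A *monotone rule* is an almost surely finite stopping time of the form
$$
T=(u\vee T_{\mathcal C})\wedge h,\qquad 0\le u\le h\le\infty,\quad h>0 .
$$
With zero lead time, this class includes fixed cycles, item-by-item reorder points and the optimal trigger sets of SGE.

**Lemma 2.** *For every monotone rule $T$ and every measurable $\phi\ge0$,*
$$
\mathbb E\Big[\phi(T)\frac{L(N_{T-})}{T}\Big]=\mathbb E\Big[\phi(T)\int_0^T\frac{Z_s}{s^2}\,ds\Big].
$$

Here $N_{T-}$ omits the transaction at time $T$, if there is one. Define
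$$
\beta_u(z)=\int_0^u\frac{\mathbb EZ_s}{s^2}\,ds+\int_u^\infty\frac{\mathbb E\min\{Z_s,z\}}{s^2}\,ds .
$$

**Theorem 1.** *For all rates $(\lambda_x)$, every monotone rule $T\ge u$ satisfies*
$$
\mathbb E\Big[\frac{z+L(N_{T-})}{T}\Big]\ge\beta_u(z).
$$
*If $T_z$ is almost surely finite, equality holds for $T=u\vee T_z$.*

Theorem 1 concerns the expectation of a ratio, whereas long-run cost is a ratio of expectations. The next two lemmas connect the criteria, first for the score policy and then for the optimal policy.

**Lemma 3.** *Let $T=(u\vee T_z)\wedge h$, where $u\le h$ and $0<h<\infty$. Then*
$$
z\,P(T_z\le h)+\mathbb EL(N_{T-})\le\beta_u(z)\,\mathbb ET .
$$

**Lemma 4.** *For all $u\ge0$ and $z>0$, we have $\beta_u(z)\le\alpha_u(z+\bar b)$.*

### 4.3. Performance Guarantee

**Theorem 2.** *Let $\tau=0$ and let the machines start full. For all rates $(\lambda_x)$ and every horizon $H$, the number of replenishments $R_H$ and the stockout cost $K_H$ of $\mu_z$ satisfy*
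$$
\mathbb E\big[(z-\bar b)R_H+K_H\big]\le\alpha_0(z+\bar b)\,H. \tag{4}
$$
*Moreover:*

1. *The expected cost of $\mu_A$ over $[0,H]$ is at most $(1+r)^2\alpha^*H$.*
2. *The expected cost of $\mu_{A+\bar b}$ over $[0,H]$ is at most $\alpha_0(A+2\bar b)H\le(1+2r)\alpha^*H$.*

The policy in part 1 does not even use $\bar b$. Part 2 says that complete ignorance of demand costs no more than raising the price of a visit by the value of two transactions.

For an example, take one item with unit demand at rate $\lambda$ and $bQ\ge A$. Then $\alpha^*=A\lambda/Q$, while $\mu_A$ costs $(A+b)\lambda/(Q+1)$. The ratio tends to $1+r$ as $Q\to\infty$. The worst-case ratio of $\mu_A$ therefore lies between $1+r$ and $(1+r)^2$.

### 4.4. Changing Demand and Multiple Sites

The policy carries no information across refills, so it does not need to detect changes in demand.

**Corollary 1.** *Let $\tau=0$ and let the machines start full. Suppose that $[0,H]$ consists of $k$ fixed intervals, on each of which the rates are constant. Let $\mathrm{OPT}$ be the least expected cost of a nonanticipating policy that knows the intervals and their rates. Then the expected cost of $\mu_A$ is at most $(1+r)^2(\mathrm{OPT}+3kA)$.*

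Scores are also comparable across sites. A supplier with a budget of visits can use one threshold everywhere.

**Corollary 2.** *Let $\tau=0$, and use $\mu_z$ at each of several independent sites with a common bound $\bar b$. Let $F$ be the total long-run visit frequency and $K$ the total stockout cost rate. Every nonanticipating policy with total visit frequency at most $F$ has stockout cost rate at least $K-2\bar bF$.*

## 5. Score Policy with a Positive Lead Time

When $\tau>0$, the order is placed before the last $\tau$ time units of the cycle are observed. Call the interval between a trigger and its refill a *delivery period*. We substitute past delivery periods for the unobserved demand and add a safety margin $\delta\in(0,\tau]$.

**Algorithm 1 (Score policy with safety time $\delta$).** Trigger the first two replenishments as early as possible. After the second refill and each later one, do the following.

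1. Let $W$ consist of the transactions of the latest delivery period, together with those of the first $\delta$ time units of the delivery period before it.
2. Add each new transaction to $W$.
3. Trigger as soon as $Z(W)\ge A$, immediately if this already holds.

The trigger time depends on the substitute log. An unusually quiet log delays the order and also understates the resulting stockouts. The next lemma bounds this selection effect, with no dependence on the number of items.

**Lemma 5.** *Let $\varphi_0=0,\varphi_1,\varphi_2,\dots$ be functions of logs with $\nabla_x\varphi_i\le\nabla_x\varphi_{i+1}\le\bar b$ for all $x$ and $i$. For $0<\tau<\tau'$,*
$$
\mathbb E\sup_i\big[\mathbb E\varphi_i(N_\tau)-\varphi_i(N_{\tau'})\big]\le\frac{2\bar b}{\ln(\tau'/\tau)} .
$$

**Theorem 3.** *Let $\tau>0$, and let $\bar T\in[\tau,\infty]$ be the mean cycle length of Algorithm 1. For all rates $(\lambda_x)$, its long-run average cost is at most*
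$$
(1+r)^2\Big(1+\frac{\delta}{\bar T}\Big)\Big(1+\frac{2r}{\ln(1+\delta/\tau)}\Big)\alpha^* .
$$
*In particular, if $r\le1/2$ and $\delta=\tau\sqrt{2r}$, the ratio to $\alpha^*$ is at most*
$$
(1+r)^2\big(1+\sqrt{2r}\big)\big(1+\sqrt{2r}+r\big)=1+2\sqrt{2r}+O(r).
$$

The choice $\delta=\tau$ needs no knowledge of $\bar b$ and gives the ratio $(1+r)^2(1+\tau/\bar T)(1+3r)$. It is suited to lead times that are short relative to the cycle.

## 6. Limits of Forecast-Free Policies

A *rule with a record of duration $n$* knows $A$, $(b_j)$, $(Q_j)$ and $\tau$. It observes the current cycle and an independent, time-stamped sample of demand over $n$ time units, and it may randomize. Its cost is its expected cycle cost divided by its expected cycle length, which we take to be finite. The policy $\mu_A$ has $n=0$, and Algorithm 1 has $n=\tau+\delta$.

**Theorem 4.** *(i) There is an absolute constant $c>0$ with the following property. For every $n\ge0$ and $r\in(0,1]$, there are a three-item site with $\tau=0$ and $\max_jb_j=rA$, and two vectors of unit demand rates, such that every rule with a record of duration $n$ costs at least $(1+cr/\sqrt{n+2})\,\alpha^*$ under one of them.*

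*(ii) For every $n\ge0$ there is $c_n>0$ with the following property. For all large integers $m$, there are a one-item site with $\tau=1$ and $r=1/m$, and two unit demand rates, such that every rule with a record of duration $n$ costs at least $(1+c_n\sqrt r)\,\alpha^*$ under one of them.*

*In all of these instances the optimal mean cycle length is at most 3, so the record covers at least $n/3$ optimal cycles.*

The change from order $r$ in Theorem 2 to order $\sqrt r$ in Theorem 3 is therefore unavoidable for such rules.

## 7. Conclusions and Future Work

When single transactions are cheap relative to a visit, real-time monitoring can replace demand estimation in IVM replenishment. One score handles any number of items, batch requests and dependence across items. With a bounded amount of data, its excess cost has the best possible worst-case order in $r$, with or without a lead time.

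The results rely on recorded lost sales, they are weak when one transaction is worth as much as a visit, and we have not tested the policies on field data. Three questions remain open. The first is whether the exact worst-case ratio of $\mu_A$ is $1+r$. The second is whether longer records can attain the rate $r/\sqrt n$ of Theorem 4(i) uniformly in the number of items. The third is how to use the score when vehicles have limited capacity or routes are shared.

## References

Amiri NH, Sinclair SR, Udenio M (2026) Non-stationary inventory control with lead times. arXiv:2602.05799.

Ata B, van Eekelen W, Zhong Y (2025) A computational method for solving the stochastic joint replenishment problem in high dimensions. arXiv:2511.11830.

Balintfy JL (1964) On a basic class of multi-item inventory problems. *Management Sci.* 10:287–297.

Chow YS, Robbins H (1961) A martingale system theorem and applications. *Proc. Fourth Berkeley Sympos. Math. Statist. Probab.*, vol. 1.

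Dalal SR, Mallows CL (1988) When should one stop testing software? *J. Amer. Statist. Assoc.* 83:872–879.

Dooly DR, Goldman SA, Scott SD (2001) On-line analysis of the TCP acknowledgment delay problem. *J. ACM* 48:243–273.

Ferguson TS. *Optimal Stopping and Applications.* Electronic text, UCLA.

Good IJ (1953) The population frequencies of species and the estimation of population parameters. *Biometrika* 40:237–264.

Hu M (2026) A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Ignall E (1969) Optimal continuous review policies for two product inventory systems with joint setup costs. *Management Sci.* 15:278–283.

Last G, Penrose M (2017) *Lectures on the Poisson Process.* Cambridge University Press.

Levi R, Shi C (2013) Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Oper. Res.* 61:593–602.

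Newman CM, Wright AL (1981) An invariance principle for certain dependent sequences. *Ann. Probab.* 9:671–675.

Qin H, Simchi-Levi D, Zhu R (2026) Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Rasmussen SL, Starr N (1979) Optimal and adaptive stopping in the search for new species. *J. Amer. Statist. Assoc.* 74:661–667.

Silver EA, Meal HC (1973) A heuristic for selecting lot size quantities for the case of a deterministic time-varying demand rate and discrete opportunities for replenishment. *Production and Inventory Management* 14:64–74.

Sindermann KM, Gel ES, Erkip N (2025) Optimal replenishment policies for industrial vending machines. arXiv:2503.13643.

Starr N (1974) Optimal and adaptive stopping based on capture times. *J. Appl. Probab.* 11:294–301.

Storey JD, Taylor JE, Siegmund D (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *J. Roy. Statist. Soc. B* 66:187–205.

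Tsybakov AB (2009) *Introduction to Nonparametric Estimation.* Springer.

Yuan H, Luo Q, Shi C (2021) Marrying stochastic gradient descent with bandits: Learning algorithms for inventory systems with fixed costs. *Management Sci.* 67:6089–6115.

---

# E-Companion: Proofs and Additional Details

## EC.1. Standard Results Used

**(T1) Harris–FKG inequality** (Last and Penrose 2017, Chapter 20). Two square-integrable functionals of a Poisson process that are both nondecreasing under the addition of points have nonnegative covariance.

**(T2) Poincaré inequality** (ibid., Chapter 18). $\operatorname{Var}f(N_t)\le t\sum_x\lambda_x\mathbb E[(\nabla_xf(N_t))^2]$.

**(T3) Maximal inequality** (Newman and Wright 1981, Theorem 2). If $S_1,\dots,S_k$ are the partial sums of associated, centered, square-integrable variables, then $\mathbb E[(\max_iS_i)^2]\le\operatorname{Var}S_k$. Nonincreasing functions of the same independent variables are associated.

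**(T4) Testing inequalities** (Tsybakov 2009, Chapter 2). If two laws $P_+,P_-$ have Kullback–Leibler divergence $\kappa$, then every event $F$ satisfies $|P_+(F)-P_-(F)|\le\sqrt{\kappa/2}$ and $P_+(F^c)+P_-(F)\ge e^{-\kappa}/2$.

We also use the compensation formula for Poisson processes. In a Poisson filtration, the covariance of two square-integrable martingales is the expected sum of the products of their jumps.

## EC.2. Proofs for the Score Policies

**Proof of Lemma 1.** Part (i) holds because $d\mapsto(d-Q_j)^+$ is nondecreasing, convex and 1-Lipschitz.

For (ii), the definition gives $Z(\emptyset)=0$ and
$$
Z(W+x)-Z(W)=\sum_{y\in W}\big[\nabla_yL(W-y+x)-\nabla_yL(W-y)\big]\ge0 .
$$

For (iii), let $m_y=L(W)-L(W-y)$. By (i), deleting $y$ from any sublog of $W$ lowers $L$ by at most $m_y$. Hence $L(W_i)\ge L(W)-\sum_{y\in W-W_i}m_y$. Sum over $i$ and use $\sum_{y\in W}m_y=Z(W)+L(W)$. ∎

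**Proof of Lemma 2.** Fix $t>0$ and condition on $N_t=W$. The arrival times are independent and uniform. Thus $N_{pt}$ is distributed as the log $W_p$ that retains each transaction of $W$ independently with probability $p$.

The function $m(p)=\mathbb EL(W_p)$ is a polynomial, and
$$
p\,m'(p)=\mathbb E\sum_{y\in W_p}\big[L(W_p)-L(W_p-y)\big].
$$
Therefore $\mathbb EZ(W_p)=pm'(p)-m(p)=p^2\,(m(p)/p)'$. A single transaction causes no stockout, so $m(0)=m'(0)=0$. Integrating over $p\in(0,1]$ gives
$$
\mathbb E\Big[\int_0^t\frac{Z_s}{s^2}\,ds\,\Big|\,N_t\Big]=\frac{L(N_t)}{t}. \tag{EC.1}
$$

This proves the lemma when $u=h$. Suppose $u<h$. Up to null sets, $\{T=u\}=\{N_u\notin\mathcal C\}$, and $\{T=h\}=\{N_h\in\mathcal C\}$ if $h$ is finite. So (EC.1) proves the identity on these two events.

For the remaining event, let $F(t)$ denote either $L(N_t)/t$ or $\int_0^tZ_ss^{-2}ds$. Because $\mathcal C$ is closed under deletion, $N_t\in\mathcal C$ implies that the whole path up to time $t$ lies in $\mathcal C$. The compensation formula gives
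$$
\mathbb E\big[\phi(T)F(T-);\,u<T<h\big]=\int_u^h\phi(t)\sum_x\lambda_x\,\mathbb E\big[F(t);\,N_t\in\mathcal C,\ N_t+x\notin\mathcal C\big]\,dt .
$$
By (EC.1), the right side is the same for both choices of $F$. ∎

Taking expectations in (EC.1) and letting $t\to\infty$ also shows that
$$
\beta_u(z)\le\int_0^\infty\frac{\mathbb EZ_s}{s^2}\,ds=g_\infty . \tag{EC.2}
$$

**Proof of Theorem 1.** By Lemma 2 with $\phi=1$,
$$
\mathbb E\Big[\frac{z+L(N_{T-})}{T}\Big]=\mathbb E\Big[\int_0^T\frac{Z_s}{s^2}\,ds+\int_T^\infty\frac{z}{s^2}\,ds\Big].
$$
The integrand equals $Z_s/s^2$ before time $u$ and is at least $\min\{Z_s,z\}/s^2$ afterwards. Since $Z_s$ is nondecreasing, the rule $T=u\vee T_z$ attains this minimum. ∎

**Proof of Lemma 3.** Define
$$
Y=\frac zT+\int_0^T\frac{Z_s}{s^2}\,ds=\int_0^u\frac{Z_s}{s^2}\,ds+\int_u^h\frac{\min\{Z_s,z\}}{s^2}\,ds+\frac zh .
$$
By Lemma 1(ii), adding an arrival cannot lower any $Z_s$. Hence $Y$ is a nondecreasing functional of the arrivals and $T$ is a nonincreasing one. Applying (T1) to $-T$ and $Y\wedge k$, and letting $k\to\infty$, gives $\mathbb E[TY]\le\mathbb ET\,\mathbb EY$.

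Lemma 2 with $\phi(t)=t$ gives $\mathbb E[TY]=z+\mathbb EL(N_{T-})$. Moreover,
$$
\mathbb EY=\beta_u(z)+\int_h^\infty\frac{\mathbb E(z-Z_s)^+}{s^2}\,ds\le\beta_u(z)+\frac{z\,P(T_z>h)}{h}.
$$
Since $\mathbb ET\le h$, we obtain $z+\mathbb EL(N_{T-})\le\beta_u(z)\,\mathbb ET+zP(T_z>h)$, which is the claim. ∎

**Proof of Lemma 4.** Put $a=z+\bar b$, and first suppose $u>0$. By (EC.2) we may assume $\alpha_u(a)<g_\infty$. Fix $\alpha$ strictly between these two numbers. It suffices to show that $\beta_u(z)\le\alpha$.

*Step 1: The rule that knows the rates.* For a log $W$ and a time $t\ge 0$, let
$$
S_W=\inf\{s\ge0:g(W+N_s)>\alpha\},\qquad T(t,W)=u\vee(t+S_W).
$$
Once every item with positive demand is empty, $g$ equals $g_\infty$. Hence $S_W$ has exponential tails.

By (2) and the monotonicity of $g$, the time $S=T(t,W)-t$ attains the minimum in
$$
w(t,W)=\min_{S\ge(u-t)^+}\mathbb E\big[a+L(W+N_S)-\alpha(t+S)\big],
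$$
taken over stopping times with finite mean. Indeed, it minimizes $\int_0^S(g(W+N_s)-\alpha)\,ds$ on every path.

The time $\hat T=T(0,\emptyset)$ is a monotone rule. Since $\alpha>\alpha_u(a)$, the variable
$$
\xi=a+L(N_{\hat T})-\alpha\hat T
$$
satisfies $\mathbb E\xi=w(0,\emptyset)\le0$.

*Step 2: A covariance bound.* We claim that
$$
\operatorname{Cov}(\xi,1/\hat T)\le\bar b\,\mathbb E[1/\hat T]. \tag{EC.3}
$$
Let $v(t,W)=\mathbb E[1/T(t,W)]$, and let $(\mathcal F_t)$ be the filtration of the arrivals. For $t\le\hat T$, the Markov property gives
$$
M_t:=\mathbb E[\xi\mid\mathcal F_t]=w(t,N_t),\qquad M'_t:=\mathbb E[1/\hat T\mid\mathcal F_t]=v(t,N_t).
$$
Both martingales are square integrable and are constant after $\hat T$.

Using from $W+x$ the stopping time that is optimal from $W$ shows that $\nabla_xw\le\bar b$. Since $S_{W+x}\le S_W$, we also have $\nabla_xv\ge0$. The jumps therefore satisfy $\Delta M\le\bar b$ and $\Delta M'\ge0$, and
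$$
\operatorname{Cov}(\xi,1/\hat T)=\mathbb E\sum_t\Delta M_t\,\Delta M'_t\le\bar b\,\mathbb E\sum_t\Delta M'_t .
$$

The function $v$ is Lipschitz in $t$, and $-\partial_tv(t,W)\le\mathbb E[T(t,W)^{-2}]$ almost everywhere. Because $M'$ is a martingale, its expected jumps balance its expected change between jumps. Thus
$$
\mathbb E\sum_t\Delta M'_t=-\mathbb E\int_0^{\hat T}\partial_tv(t,N_t)\,dt\le\int_0^\infty\mathbb E\big[\mathbf 1\{t<\hat T\}\,\hat T^{-2}\big]\,dt=\mathbb E[1/\hat T].
$$
This proves (EC.3).

*Step 3: Conclusion.* From $\mathbb E\xi\le0$ and (EC.3) we get $\mathbb E[\xi/\hat T]\le\bar b\,\mathbb E[1/\hat T]$. Equivalently,
$$
\mathbb E\Big[\frac{z+L(N_{\hat T})}{\hat T}\Big]\le\alpha .
$$
Since $L(N_{\hat T-})\le L(N_{\hat T})$, Theorem 1 gives $\beta_u(z)\le\alpha$.

Finally, for every $u>0$ we have $\beta_0(z)\le\beta_u(z)\le\alpha_u(a)$. Replacing a stopping time $T$ by $T\vee u$ raises its expected stockout cost by at most $g_\infty u$. Hence $\alpha_u(a)\to\alpha_0(a)$ as $u\downarrow0$, which proves the case $u=0$. ∎

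**Proof of Theorem 2.** Let $K_H^-$ be the stockout cost excluding that of the transactions that trigger replenishments. Then $K_H\le K_H^-+\bar bR_H$.

Apply Lemma 3 at the start of each cycle, conditionally on the past, with $u=0$ and with $h$ equal to the remaining horizon. The truncated cycle lengths sum to $H$. Summing over cycles and using Lemma 4 gives
$$
\mathbb E[zR_H+K_H^-]\le\beta_0(z)H\le\alpha_0(z+\bar b)H .
$$
This implies (4). Taking $z=A+\bar b$ gives part 2. For part 1, take $z=A$, note that $AR_H+K_H\le(1+r)(AR_H+K_H^-)$, and apply (3). ∎

**Proof of Corollary 1.** Fix a competing policy and one of the intervals, $(t_0,t_1]$. Let $\alpha$ be the optimal average cost for the rates of this interval. Let $\sigma$ be the first visit of $\mu_A$ in it, or $t_1$ if there is none. Let $W_0$ be the log that $\mu_A$ carries into the interval, and let $W$ be the log of $(t_0,\sigma)$. Then $Z(W)\le Z(W_0+W)<A$.

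By Lemma 1(iii), the cost of $\mu_A$ on $(t_0,\sigma]$ is at most
$$
A+\bar b+L(W_0+W)-L(W_0)\le2A+\bar b+L(W).
$$
If the competitor makes $l-1$ visits in $(t_0,\sigma)$, they split $W$ into logs $W_1,\dots,W_l$. By Lemma 1(i) and (iii), it pays at least $(l-1)A+\sum_iL(W_i)\ge L(W)$ there.

Now condition on the history up to $\sigma$. On $(\sigma,t_1]$, the expected cost of $\mu_A$ is at most $(1+r)^2\alpha(t_1-\sigma)$ by Theorem 2. That of the competitor is at least $\alpha(t_1-\sigma)-A$ by Proposition 1.

If the competitor's expected cost on the whole interval is $C$, that of $\mu_A$ is therefore at most $2A+\bar b+(1+r)^2(C+A)\le(1+r)^2(C+3A)$. Sum over the $k$ intervals. ∎

**Proof of Corollary 2.** Let a competing policy have visit frequency $F'\le F$ and stockout cost rate $K'$. At each site, apply (4) to $\mu_z$ and Proposition 1 with $a=z+\bar b$ to the competitor. Summing over sites and letting $H\to\infty$ gives $(z-\bar b)F+K\le(z+\bar b)F'+K'$. Hence $K'\ge K-2\bar bF$. ∎

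## EC.3. Proofs for Positive Lead Times

The next proof divides the indices into blocks, as in the peeling arguments of empirical process theory.

**Proof of Lemma 5.** By monotone convergence we may assume that there are finitely many indices. Set
$$
\eta=\tfrac12\ln(\tau'/\tau),\qquad s=\tau e^\eta=\tau'e^{-\eta},\qquad \omega=\frac{\bar b}{4\eta},\qquad\theta=\frac{2\eta}{\bar b}.
$$
Let $m_i(t)=\mathbb E\varphi_i(N_t)$ and $d_i=m_i(s)-m_i(\tau)$. Each $\varphi_{i+1}-\varphi_i$ is a nondecreasing function of the log, so $0=d_0\le d_1\le\cdots$.

For $k\ge0$, let $B_k=\{i:k\omega\le d_i<(k+1)\omega\}$. For nonempty $B_k$, define
$$
G_k(W)=\max_{i\in B_k}\big[m_i(\tau)-\varphi_i(W)\big].
$$
We must bound $\mathbb E\max_kG_k(N_{\tau'})$.

*Step 1: $\mathbb EG_k(N_s)\le1/\theta-k\omega$.* Write $B_k=\{p,\dots,q\}$, and let $\psi=\varphi_q-\varphi_p$ and $\mu(t)=\mathbb E\psi(N_t)$. Then
$$
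\int_\tau^s t\mu'(t)\,\frac{dt}{t}=d_q-d_p<\omega,\qquad\int_\tau^s\frac{dt}{t}=\eta .
$$
So some $t\in[\tau,s]$ has $t\mu'(t)\le\omega/\eta$. Since $0\le\nabla_x\psi\le\bar b$ and $\mu'(t)=\sum_x\lambda_x\mathbb E\nabla_x\psi(N_t)$, inequality (T2) gives
$$
\operatorname{Var}\psi(N_t)\le\bar b\,t\mu'(t)\le\bar b\omega/\eta=1/\theta^2 .
$$
For $p\le i\le q$, let $S_i=m_i(t)-m_p(t)-(\varphi_i-\varphi_p)(N_t)$. The increments of this sequence are centered, nonincreasing functions of $N_t$, and $S_p=0$. By (T3), $\mathbb E\max_iS_i\le1/\theta$.

Because $\varphi_i-\varphi_p$ is nondecreasing and $\tau\le t\le s$,
$$
m_i(\tau)-m_p(\tau)-(\varphi_i-\varphi_p)(N_s)\le S_i .
$$
Hence $G_k(N_s)\le m_p(\tau)-\varphi_p(N_s)+\max_iS_i$. The right side has expectation at most $-d_p+1/\theta$, and $d_p\ge k\omega$.

*Step 2: If $-\bar b\le\nabla_xG\le0$, then $\mathbb Ee^{\theta G(N_{\tau'})}\le e^{\theta\,\mathbb EG(N_s)}$.* For $a\in[0,1]$, let
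$$
G^a(W)=\mathbb EG(W+N_{(1-a)s}),\qquad\Gamma(a)=\mathbb E\exp\big(\theta G^a(N_{a\tau'})\big).
$$
Put $y_x=-\theta\nabla_xG^a(N_{a\tau'})$, which lies in $[0,2\eta]$. The exponential is bounded, so we may differentiate:
$$
\Gamma'(a)=\mathbb E\Big[e^{\theta G^a(N_{a\tau'})}\sum_x\lambda_x\big(s\,y_x-\tau'(1-e^{-y_x})\big)\Big].
$$
For $y\in[0,2\eta]$ we have $\tau'(1-e^{-y})\ge\tau'ye^{-y/2}\ge sy$. Thus $\Gamma(1)\le\Gamma(0)$, as claimed.

*Step 3: Combining the blocks.* Step 2 applies to each $G_k$, and $\theta\omega=1/2$. By Jensen's inequality and Step 1,
$$
\mathbb E\max_kG_k(N_{\tau'})\le\frac1\theta\ln\sum_{k\ge0}e^{1-k/2}=\frac{1-\ln(1-e^{-1/2})}{\theta}<\frac2\theta=\frac{2\bar b}{\ln(\tau'/\tau)}. \qquad∎
$$

**Proof of Theorem 3.** Suppose first that no log made of types with positive rate has score at least $A$. Then the algorithm stops ordering, and its cost is $g_\infty$. In this case (EC.2) holds with equality for $z=A$. Lemma 4 and (3) give $g_\infty\le(1+r)\alpha^*$, which suffices.

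Otherwise, $T_A$ is at most the time needed to collect one fixed log, so it has finite mean. Let $U=\tau\vee T_A$. Lemma 3 with $h\to\infty$, Lemma 4 and (3) give
$$
A+\mathbb EL(N_U)\le(1+r)\big(A+\mathbb EL(N_{U-})\big)\le(1+r)^2\alpha^*\,\mathbb EU. \tag{EC.4}
$$

Delivery periods begin at stopping times. By the strong Markov property, we may generate the demand of each delivery period, and the demand following each refill, from separate independent copies of the arrival process. After the initial two refills, the cycles form a stationary sequence in which cycles at distance three or more are independent. The long-run cost is therefore the expected cycle cost divided by $\bar T$.

One cycle involves three independent objects:

- the initial log $X$ in Algorithm 1, distributed as $N_{\tau+\delta}$;
- the stream $Y$ of transactions after the refill, whose first $i$ transactions form the log $Y_i$;
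- the log $X'$ of the delivery period that ends the cycle, distributed as $N_\tau$.

The order is placed after $I=\min\{i\ge0:Z(X+Y_i)\ge A\}$ transactions, and the stockout cost of the cycle is $L(X'+Y_I)$.

Condition on $Y$ and let $\varphi_i(W)=L(W+Y_i)-L(W)$. By Lemma 1(i), these functions satisfy the hypotheses of Lemma 5. Since $X'$ is independent of $(Y,I)$,
$$
\mathbb EL(X'+Y_I)=\mathbb EL(N_\tau)+\mathbb E\varphi_I(X')\le\mathbb EL(N_\tau)+\mathbb E\varphi_I(X)+\frac{2\bar b}{\ln(1+\delta/\tau)} .
$$

Concatenate $X$ and $Y$ into one arrival process $N$, so that $X=N_{\tau+\delta}$. With $U'=(\tau+\delta)\vee T_A$,
$$
\varphi_I(X)=L(N_{U'})-L(N_{\tau+\delta})\le L(N_U)-L(N_\tau).
$$
Indeed, the left side is zero if $T_A\le\tau+\delta$, and otherwise $U'=U$. The expected cycle cost is thus at most
$$
A+\mathbb EL(N_U)+\frac{2\bar b}{\ln(1+\delta/\tau)}\le\Big(1+\frac{2r}{\ln(1+\delta/\tau)}\Big)\big(A+\mathbb EL(N_U)\big).
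$$
The cycle has length $U'-\delta\ge U-\delta$, so $\mathbb EU\le\bar T+\delta$. Combining these bounds with (EC.4) proves the first claim. The second follows from $\bar T\ge\tau$ and $\ln(1+y)\ge y/(1+y/2)$. ∎

## EC.4. Proof of the Lower Bounds

In both constructions, a rule that triggers at time $S$ has expected cycle cost equal to a constant plus $\mathbb E\int_0^S\gamma_t\,dt$. Here $\gamma$ is a nondecreasing adapted process whose limit exceeds $\alpha^*$. We let the arrival process continue after $S$.

Let $\rho$ be the expected cycle cost minus $\alpha^*$ times the expected cycle length. Its minimum is zero, attained by stopping when $\gamma$ exceeds $\alpha^*$. Subtracting this minimum gives
$$
\rho=\mathbb E\int_0^S(\gamma_t-\alpha^*)^+dt+\mathbb E\int_S^\infty(\alpha^*-\gamma_t)^+dt . \tag{EC.5}
$$
The relative excess cost of the rule is $\rho/\big(\alpha^*(\tau+\mathbb ES)\big)$.

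**Proof of Theorem 4(i).** Let $\bar b=rA$, $s=A-\bar b(1-e^{-1})$ and $\Delta=1/(30\sqrt{n+2})$. For a large integer $m$, use the following items.

| Item | Capacity | Unit stockout cost | Rate |
|---|---|---|---|
| 1 | $m$ | $s/m$ | $m$ |
| 2 | $2m$ | $3A/m$ | $m$ |
| 3 | $1$ | $\bar b$ | $\lambda=\lambda_\pm=\frac12\pm\Delta$ |

If item $j$ empties at time $\sigma_j$, then (2) gives
$$
\gamma_t=s\,\mathbf 1\{t\ge\sigma_1\}+3A\,\mathbf 1\{t\ge\sigma_2\}+\bar b\lambda\,\mathbf 1\{t\ge\sigma_3\}.
$$
Replacing $\sigma_1$ by 1 and $\sigma_2$ by 2 changes the expected cycle cost of every rule by at most $6A/\sqrt m$. Every cycle costs at least $A$, so all cost rates change by a factor $1+O(m^{-1/2})$, uniformly over rules. Since $m$ is arbitrary, it suffices to prove the bound after this replacement.

The optimal cost then solves $V(\alpha^*)=A$, where $V(\alpha)=\mathbb E\int_0^\infty(\alpha-\gamma_t)^+dt$. On $[0,3A]$ the integrand vanishes after time 2, so $V$ is nondecreasing and 2-Lipschitz there. Also $V(2A)\ge A$, so $\alpha^*\le2A$. In the original instance with $m$ large, the optimal rule therefore stops by time $\sigma_2$, which has mean 2.

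Let $\alpha^\circ=s+\bar b\lambda\le2A$. Then
$$
V(\alpha^\circ)-A=s+\bar b\lambda\,\mathbb E[\sigma_3\wedge2]-A=\bar b\,(e^{-1}-e^{-2\lambda}).
$$
The last expression has absolute value at least $2\bar b\Delta e^{-3/2}$. Hence $\alpha^\circ-\alpha^*\ge\bar b\Delta/5$ under $\lambda_+$, and $\alpha^*-\alpha^\circ\ge\bar b\Delta/5$ under $\lambda_-$.

On the event $E=\{\sigma_3\le1\}$, we have $\gamma_t=\alpha^\circ$ for $1\le t<2$. Let $F=\{S>3/2\}$. By (EC.5),
$$
\rho_++\rho_-\ge\frac{\bar b\Delta}{10}\big(P_+(E\cap F)+P_-(E\setminus F)\big).
$$
These events depend on at most $n+2$ time units of demand. The two laws of these data have divergence at most $(n+2)(2\Delta)^2/\lambda_-\le16(n+2)\Delta^2$. By (T4), their total variation distance is below $0.1$. Since $P_-(E)\ge1-e^{-1/4}>0.2$, one of the two rates has $\rho\ge\bar b\Delta/200$.

Finally, $\gamma_t-\alpha^*\ge A$ after time 2, so (EC.5) gives $\mathbb ES\le2+\rho/A$. The relative excess cost is at least $\rho/(4A+2\rho)$. This is at least an absolute constant times $r/\sqrt{n+2}$. ∎

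**Proof of Theorem 4(ii).** Take $b=1$, $Q=2m$, $A=m$, $\tau=1$ and $\lambda=\lambda_\pm=m\pm\sqrt m$. All limits are as $m\to\infty$ with $n$ fixed.

By Wald's identity and Jensen's inequality, a rule with mean cycle length $\bar T$ has expected cycle cost at least
$$
m+(\lambda\bar T-2m)^+\ge\lambda\bar T/2. \tag{EC.6}
$$
The fixed cycle of length $2m/\lambda\ge1$ has expected cost at most $m+\sqrt{2m}$. Therefore $\alpha^*/\lambda\to1/2$.

The left side of (EC.6) also gives $(\lambda-\alpha^*)\bar T\le m+\rho$. For large $m$, the optimal rule consequently has $\bar T\le3$, and every rule has relative excess cost at least $\rho/(2m+2\rho)$.

After $y$ demands in the cycle,
$$
\gamma_t=\lambda\,P\big(\mathrm{Poisson}(\lambda)\ge2m-y\big),
$$
which is the index of SGE. The standard normal distribution function exceeds $0.69$ at $1/2$. By the central limit theorem, for large $m$ and $|y-m|\le\sqrt m/2$, we have $\gamma_t-\alpha^*\ge\lambda/6$ under $\lambda_+$ and $\alpha^*-\gamma_t\ge\lambda/6$ under $\lambda_-$.

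With probability $1-o(1)$, the demand count spends at least $\sqrt m/(4\lambda)$ time units in each of the ranges $[m-\sqrt m/2,\,m)$ and $[m,\,m+\sqrt m/2]$. Let $F$ be the event that the rule triggers before the $m$th demand. By (EC.5),
$$
\rho_++\rho_-\ge\frac{\sqrt m}{24}\big(P_+(F^c)+P_-(F)-o(1)\big).
$$
The event $F$ depends only on the record, the first $m$ interarrival times and the rule's own randomness. The divergence between the two laws of these data tends to $2n+2$. By (T4), one of the two rates has $\rho\ge c_n'\sqrt m$ for a constant $c_n'>0$. The relative excess cost under that rate is at least $c_n/\sqrt m=c_n\sqrt r$. ∎
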